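\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Solve}{\mathsf{Solve}}

\title{\LARGE\bf Generalized Nash equilibria computation of almost all monotone games at the optimal superlinear rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many regularized subgames, all with the same fixed step-sizes, must be solved to compute a generalized Nash equilibrium (GNE) of a {\it monotone} game with affine coupling constraints. No Lipschitz continuity, differentiability or strong monotonicity is assumed. In the worst case only linear convergence is possible. We show that this worst case is exceptional. For every such game with bounded decisions and multipliers, and for almost every choice of its linear costs and resource vector, a center-free randomized algorithm eventually has error at most $k^{-k/(2+\gamma)}$ after $k$ subgames, where $\gamma>0$ is arbitrary. Under a Gaussian perturbation of size $\sigma$, it reaches accuracy $\epsilon$ after
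$(2+\gamma)\ln(1/\epsilon)/\ln\ln(1/\epsilon)$
subgames in expectation, plus a term that does not depend on $\epsilon$ and is polynomial in the dimension and in $\ln(1/\sigma)$. The leading term depends neither on the game nor on its dimension, and we prove that no algorithm can lower the constant $2$. The analysis shows that the Jacobian of a monotone map has a finite log-determinant budget for changing from one scale to the next. Applications to single-layer GNE seeking and to convex minimization are given.
\end{abstract}

\section{Introduction}\label{sec_intro}

When selfish agents share limited resources over a network, each agent's cost and feasible set depend on the decisions of the others. The standard solution concept is the generalized Nash equilibrium (GNE) \cite{fk}. Since costs and local constraints are private, one wants to compute a GNE by local computations and messages between neighbours.

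Yi and Pavel \cite{yp} showed that monotonicity of the pseudo-subdifferential (PS) is enough for this purpose. Their algorithms are preconditioned proximal point algorithms (PPPA). Each iteration solves one regularized subgame without coupling constraints, and the step-sizes are {\it fixed}, so the regularization does not weaken as the accuracy grows. The subgames are the expensive part of such a method, and \cite{yp} does not determine how many of them are needed.

The known answers depend on additional assumptions. The residual of the plain proximal point algorithm has worst-case order $k^{-1/2}$ \cite{gy}. Linear rates for GNE seeking are obtained in \cite{bbg} for strongly monotone Lipschitz games with full row rank equality constraints, and in \cite{ml} for a class of games with inequality constraints. Cutting-plane methods reach residual $\epsilon$ for any nonexpansive map in dimension $d$ with $O(d\ln(1/\epsilon))$ evaluations \cite{hks}, and a linear rate cannot be improved in the worst case \cite{sik,ny}. For generic data, Rockafellar's analysis \cite{rock} and Mignot's differentiability theorem \cite{mignot} give an asymptotic linear rate. In the framework of smoothed analysis \cite{st}, \cite{as} proves a bound ${\rm poly}(d,1/\sigma)\ln(1/\epsilon)$ for matrix games under noise of size $\sigma$, and \cite{xiong} proves related bounds for random linear programs.

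Superlinear convergence is known if the step-sizes tend to infinity \cite{rock}, but then each subproblem approaches the original problem. With fixed step-sizes it has been obtained by quasi-Newton corrections, under differentiability and nonsingularity conditions at the solution \cite{bq,tp}. Explicit rates of the form $(C/k)^{k/2}$ are proved in \cite{rn,jm} for strongly convex or strongly monotone problems whose Hessians or Jacobians satisfy Lipschitz-type conditions.

This paper shows that essentially the same rate holds for almost every monotone game, with none of these conditions. Mignot's theorem does not give such a result, because it says nothing about how small a neighbourhood must be before the derivative is useful. The contributions are as follows.
(i): We give a center-free algorithm built from the subgames of \cite{yp}. After a Gaussian perturbation of the linear costs and the resource vector, it solves
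\[
(2+\gamma)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}+{\rm poly}\Big(d,\ln\frac D\sigma\Big)
\]
subgames in expectation, where $D$ bounds the scale of the problem and $\gamma>0$ is arbitrary. It needs no knowledge of $D$, $\sigma$ or $\epsilon$. To our knowledge, this is the first $o(\ln(1/\epsilon))$ bound that is uniform over monotone problems.
(ii): We prove that the constant $2$ is optimal among all algorithms that access the game through these subgames.
(iii): When the coupled part of the PS is cocoercive, each subgame can be replaced by one gradient evaluation and one proximal step per player.

Section \ref{sec_not} fixes the notation and Section \ref{sec_game} states the game. Section \ref{sec_alg} describes the algorithm. Section \ref{sec_conv} gives the upper and lower bounds. Section \ref{sec_app} discusses applications and Section \ref{sec_con} concludes. Two proofs are placed in the Appendix.

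\section{Notations and preliminaries}\label{sec_not}

{\it Notations}: $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|x\|_P^2=x^TPx$. The closed ball with center $u$ and radius $\rho$ is $B(u,\rho)$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. We write $\sym J=(J+J^T)/2$, and $|P|=(P^2)^{1/2}$ for symmetric $P$. The Jacobian of a map $S$ is $\nabla S$. The normal cone of a closed convex set $\Omega$ is $N_\Omega$. The letter $C$ denotes absolute constants and $C_\gamma$ denotes constants that depend only on $\gamma$. Both may change from line to line.

A map $T:\R^d\to\R^d$ is firmly nonexpansive if $\langle Ty-Ty',y-y'\rangle\ge\|Ty-Ty'\|^2$ for all $y,y'$. It is $\beta$-cocoercive if $\beta T$ is firmly nonexpansive. We use the following facts from \cite{bc}. A firmly nonexpansive map is $1$-Lipschitz and maximally monotone. A maximally monotone operator has closed graph and convex values, and so does its inverse. It is surjective if its inverse is locally bounded everywhere. If $\mathfrak A$ is maximally monotone and $\Phi\succ0$, then $(\Phi+\mathfrak A)^{-1}$ is single-valued and Lipschitz on $\R^d$.

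The letter $g$ denotes a standard Gaussian vector in $\R^d$, and $\nu$ is its law. Pinsker's inequality bounds the total variation distance between two translates of a Gaussian law:
\begin{equation}\label{tv}
{\rm TV}\big(\mathcal N(u,\Sigma),\mathcal N(u+v,\Sigma)\big)\le\tfrac12\|\Sigma^{-1/2}v\|.
\end{equation}

\section{Game formulation}\label{sec_game}

There are $N$ players, who communicate over a connected undirected graph. Player $i$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ and has a cost $f_i(x_i,\mathbf x_{-i})$ that is convex in $x_i$. It also holds $A_i\in\R^{m\times n_i}$ and $b_i\in\R^m$. Let $\bar\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$, $b=\sum_ib_i$ and $d=m+\sum_in_i$. The shared constraint is $A\mathbf x=b$ or $A\mathbf x\le b$. The PS is $\partial F(\mathbf x)=\prod_i\partial_if_i(x_i,\mathbf x_{-i})$.

\begin{assum}\label{as1}
Each $\Omega_i$ is nonempty, compact and convex, and $\partial F+N_{\bar\Omega}$ is maximally monotone.
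\end{assum}

We restrict the multiplier to a box $\Lambda$, equal to $[-\bar\lambda,\bar\lambda]^m$ for equality constraints and to $[0,\bar\lambda]^m$ for inequality constraints. For $\varpi=col(\mathbf x,\lambda)$, the KKT operator is
\begin{equation}\label{kkt}
\mathfrak M(\varpi)=\begin{pmatrix}(\partial F+N_{\bar\Omega})\mathbf x+A^T\lambda\\ b-A\mathbf x+N_\Lambda(\lambda)\end{pmatrix}.
\end{equation}
It is a product of maximally monotone operators plus a skew-symmetric affine map. Hence it is maximally monotone, and its domain is bounded.

For $\xi=col(\xi_1,\dots,\xi_N,\xi_0)\in\R^d$, the {\it perturbed game} has the costs $f_i-\xi_i^Tx_i$ and the resource vector $b-\xi_0$. Its KKT operator is $\mathfrak M-\xi$. This is the game that the players face. They know their own perturbed data and need not know $\xi$.

\begin{assum}\label{as2}
$\xi\sim\mathcal N(0,\sigma^2I)$ for some $\sigma\in(0,1]$.
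\end{assum}

We call $\varpi$ an {\it $\epsilon$-equilibrium} if $\mathfrak M(\varpi)-\xi$ contains a vector of norm at most $\epsilon$.

\begin{rem}
If $\|\lambda\|_\infty<\bar\lambda$, an $\epsilon$-equilibrium satisfies the KKT conditions of a variational GNE up to $\epsilon$. Conversely, a variational GNE of the perturbed game with a multiplier in $\Lambda$ gives a zero of $\mathfrak M-\xi$. We will see that this operator almost surely has exactly one zero. Only $\ln\bar\lambda$ enters our bounds, so a very crude multiplier bound is sufficient.
\end{rem}

\section{Distributed GNE computation algorithm}\label{sec_alg}

\subsection{One call of the preconditioned resolvent}

Fix symmetric step-size matrices $R=diag\{R_1,\dots,R_N\}$ and $H$ such that
\[
\Phi=\begin{pmatrix}R&-A^T\\-A&H^{-1}\end{pmatrix}\succ0,
\]
and put $c=2\|\Phi\|$. The game is accessed only through the following procedure. One execution of it is a {\it call}.

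\begin{alg}\label{alg1}\quad\\
\noindent\rule{\linewidth}{0.5mm}
The input $z\in\R^d$ is known to all players. Let $\varpi=col(\mathbf x,\lambda)=z/c$.

{\bf Step 1--subgame}: The players compute the Nash equilibrium $\hat{\mathbf x}$ of the game on $\bar\Omega$ with costs
\[
\mathbf x'\mapsto f_i(\mathbf x')-\xi_i^Tx_i'+\tfrac12\|x_i'-x_i\|_{R_i}^2+\lambda^TA_ix_i'.
\]

{\bf Step 2--multiplier}: Let $\hat\lambda$ be the projection of $\lambda+H(A(2\hat{\mathbf x}-\mathbf x)-b+\xi_0)$ onto $\Lambda$ in the norm $\|\cdot\|_{H^{-1}}$. Let $\hat\varpi=col(\hat{\mathbf x},\hat\lambda)$.

{\bf Step 3--residual}: The output is $T_\xi(z)=\Phi(\varpi-\hat\varpi)$.\\
\noindent\rule{\linewidth}{0.5mm}
\end{alg}

Step 1 is the subgame of \cite[Algorithm 2]{yp}. Steps 2 and 3 need only sums of locally computed vectors and the blocks $R_i(x_i-\hat x_i)-A_i^T(\lambda-\hat\lambda)$. Two floodings of the graph therefore give $T_\xi(z)$ to every player. No player transmits $f_i$ or $\Omega_i$.

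There is also a {\it single-layer call}. Suppose that $f_i=l_i(x_i)+\phi_i(\mathbf x)$, where $l_i$ is convex and finite, and $col(\nabla_i\phi_i)_i$ is $\beta$-cocoercive on $\bar\Omega$ with $2\beta\Phi\succeq I$. Then we use $l_i$ in place of $f_i$ in Step 1, which decouples the players, and we add $\nabla_i\phi_i(\hat{\mathbf x})$ to the $i$th block in Step 3.

\begin{lem}\label{lem_model}
Suppose Assumption \ref{as1} holds. For either kind of call, $T_\xi(z)\in\mathfrak M(\hat\varpi)-\xi$. Moreover, there are a firmly nonexpansive map $T$, a matrix $G$ and a number $D\ge3$, none depending on $\xi$, such that
\begin{equation}\label{model}
T_\xi(z)=T(z+G\xi)-\xi,\qquad \|G\|\le D,\qquad \|y-GT(y)\|\le D\quad\forall y.
\end{equation}
\end{lem}
{\bf Proof:} Write $\mathfrak M=\mathfrak A+\mathfrak B$, where $\mathfrak B=0$ for Algorithm \ref{alg1} and $\mathfrak B=col((\nabla_i\phi_i)_i,0)$ for the single-layer call. The optimality conditions of Steps 1 and 2 read $\Phi(\varpi-\hat\varpi)\in\mathfrak A\hat\varpi-\xi$, which gives the first claim. Define
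\[
G=c\Phi^{-1},\qquad \hat y=(\Phi+\mathfrak A)^{-1}(\Phi y/c),\qquad T(y)=\Phi(y/c-\hat y)+\mathfrak B\hat y.
\]
For $y=z+G\xi$ we have $\hat y=\hat\varpi$, and the identity in \eqref{model} follows. Also $y-GT(y)=c(\hat y-\Phi^{-1}\mathfrak B\hat y)$ is bounded, because $\hat y\in\bar\Omega\times\Lambda$.

For two points $y,y'$, let $p$ be the difference of the values of $\Phi(y/c-\hat y)\in\mathfrak A\hat y$, and let $q=\mathfrak B\hat y-\mathfrak B\hat y'$. Monotonicity of $\mathfrak A$ and cocoercivity of $\mathfrak B$ give
\[
\tfrac1c\langle p+q,y-y'\rangle=\langle p+q,\hat y-\hat y'+\Phi^{-1}p\rangle\ge\tfrac12\|q\|_{\Phi^{-1}}^2+\langle p+q,\Phi^{-1}p\rangle\ge\tfrac12\|p+q\|_{\Phi^{-1}}^2\ge\tfrac1c\|p+q\|^2.
\]
Since $p+q=Ty-Ty'$, the map $T$ is firmly nonexpansive. \hfill$\Box$

From now on we use only \eqref{model}. By the facts in Section \ref{sec_not}, $S=T^{-1}$ has nonempty compact convex values and is upper semicontinuous. It is $1$-strongly monotone, and $S(u)\subset B(Gu,D)$. When $S(u)$ is used as a vector, it means the element of least norm. The size of the instance is measured by
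\[
L=d\ln(D/\sigma)\ge d.
\]

\subsection{A safe subroutine}

The subroutine $\Solve(z,w,\mu)$ starts from $z$ and returns a point $z'$ with $\|T_\xi(z')-w\|\le\mu$. For $i=1,2,\dots$, it runs $2d(d+1)2^i$ steps of the central-cut ellipsoid method from the ball $B(z,2^{2^i}\mu)$. At a center $z'$ it computes $p=T_\xi(z')-w$. It returns $z'$ if $\|p\|\le\mu$. Otherwise it keeps the half-space $\{z'':\langle p,z''-z'\rangle\le0\}$.

Its analysis is classical, cf.\ \cite{sik}. If $T_\xi(z^*)=w$, then $\langle p,z^*-z'\rangle\le-\|p\|^2$, so every cut keeps $B(z^*,\mu)$. Each step multiplies the volume by at most $\exp(-1/(2d+2))$. Hence run $i$ terminates if its initial ball contains $B(z^*,\mu)$, and the total number of calls is at most
\begin{equation}\label{ell}
Cd^2\ln\big(2+\|z-z^*\|/\mu\big).
\end{equation}

\subsection{Preconditioned chord steps with dither}

Fix $\gamma\in(0,1]$, and let $a=\gamma/200$ and $\alpha=\frac12-24a$. Put $r_1=1$ and, for $j\ge1$,
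\begin{equation}\label{par}
t_j=\lceil j^a\rceil,\quad \Gamma_j=2^{t_j},\quad \ell_j=t_j^4,\quad \eta_j=\tfrac12j^{-\alpha},\quad r_{j+1}=\eta_j^{\ell_j}r_j,\quad h_j=\frac{r_j}{\Gamma_j^2},\quad \mu_j=\frac{r_j}{\Gamma_j^5}.
\end{equation}
Within stage $j$ we drop the index from these parameters. Every Gaussian vector drawn by the algorithm is independent of $\xi$ and of all earlier draws.

\begin{alg}\label{alg2}\quad\\
\noindent\rule{\linewidth}{0.5mm}
Draw $z=z_{\rm in}\sim\mathcal N(0,I)$ and $w_1\sim\mathcal N(0,I)$. For $j=1,2,\dots$, perform the following stage.

{\bf Step 1--anchor}: Set $\bar z=\Solve(z,w_j,\mu)$. Report the point $\Solve(\bar z,0,r)$ and its $\hat\varpi$. The report is not used later.

{\bf Step 2--linear model}: Set $Q=I$ and perform $2t+1$ rounds.
\begin{itemize}
\item Draw $w=w_j+rg$. Compute $z^0=\Solve(\bar z,w,\mu)$ and $z^i=\Solve(\bar z,w+hQ\mathbf e_i,\mu)$ for $i=1,\dots,d$.
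\item Let $Y$ be the matrix with columns $(z^i-z^0)/h$, and let $P=\sym(Q^TY)$.
\item Unless this is the last round or $P=0$, replace $Q$ by $Q(I+|P|/\|P\|)^{-1/2}$.
\end{itemize}

{\bf Step 3--chord steps}: Draw $w_{j+1}\sim\mathcal N(0,r_{j+1}^2I)$ and set $z_0=\Solve(\bar z,w_{j+1},\mu)$. For $k=1,\dots,\ell$, draw $g_k$ and set
\begin{equation}\label{chord}
z_k=z_{k-1}+Y\big[Q^{-1}(w_{j+1}-T_\xi(z_{k-1}))+h\eta^kg_k\big].
\end{equation}
Let $z$ be the first of $z_0,\dots,z_\ell$ that minimizes $\|T_\xi(z_k)-w_{j+1}\|$.\\
\noindent\rule{\linewidth}{0.5mm}
\end{alg}

Every player runs a copy of Algorithm \ref{alg2} with common random numbers, so no center is needed. The singular values of $Q$ always lie in $[1/\Gamma,1]$. We say that stage $j$ {\it succeeds} if the minimum in Step 3 is at most $r_{j+1}$. The probability that it fails is denoted by $p_j$.

\begin{rem}
Step 3 is a chord method with a periodically refreshed matrix \cite{kelley}. It uses one call per step and aims to gain a factor $\eta_j\approx j^{-1/2}$ each time. The other devices make this possible without smoothness. The dither $g_k$ keeps the queries away from small sets on which the linear model is wrong. The matrix $Q$ adapts the dither to the local geometry, which is why the bounds contain $\ln(1/\sigma)$ and not $1/\sigma$. Its update is a recursive preconditioning of the kind used for covariance estimation in \cite{klsu}. The noisy targets $w_j$ let the iterates depend on $\xi$ only through Gaussian observations of increasing precision, as in stochastic localization \cite{eldan}.
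\end{rem}

\section{Convergence analysis}\label{sec_conv}

Our main result is the following.

\begin{thm}\label{thm_up}
Let $T_\xi$ satisfy \eqref{model} with $T$ firmly nonexpansive. In particular, it may come from any game that satisfies Assumption \ref{as1}.

(i) Under Assumption \ref{as2}, for every $\epsilon\in(0,1/16]$, the expected number of calls made by Algorithm \ref{alg2} until it reports a point with $\|T_\xi(z)\|\le\epsilon$ is at most
\[
(2+\gamma)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}+C_\gamma L^{C/\gamma}.
\]
For a game, the corresponding $\hat\varpi$ is an $\epsilon$-equilibrium.

(ii) For Lebesgue-almost every $\xi\in\R^d$, the map $T_\xi$ has a unique zero $z^*$. With probability one, for all sufficiently large $k$, the last point reported within $k$ calls satisfies $\|z-z^*\|\le k^{-k/(2+\gamma)}$.
\end{thm}

The map $z\mapsto\hat\varpi$ is Lipschitz and sends the zeros of $T_\xi$ onto those of $\mathfrak M-\xi$. Thus (ii) also holds, up to a constant factor, for the decisions and the multiplier.

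For the proof we pass to the unperturbed coordinates $y=z+G\xi$, in which a target $w$ becomes $\xi+w$. Put $o_j=\xi+w_j$. All steps of Algorithm \ref{alg2} commute with these translations. Hence, apart from the reports, {\it the points $y$ generated up to the end of stage $j$ are functions of $z_{\rm in}+G\xi$, of $o_1,\dots,o_{j+1}$, and of the remaining Gaussian draws}.

\subsection{The cost of the safe subroutine}

We need only a crude sensitivity bound, since it will enter through its logarithm. It is a volume argument. A related change of variables for tilted monotone operators is used in \cite{ads}.

\begin{lem}\label{lem_sens}
Let $\kappa=4(6D/\sigma)^d$ and $\zeta\sim\mathcal N(0,s^2I)$ with $s\ge\sigma/2$. Then $\EE\diam S(B(\zeta,\rho))\le\kappa\rho$ for every $\rho>0$.
\end{lem}
{\bf Proof:} The set $S(B(\zeta,\rho))$ is compact and connected, because $S$ is upper semicontinuous with compact convex values. Let $\omega$ be its diameter. It contains points at each of the distances $0,2\rho,4\rho,\ldots\le\omega$ from an endpoint of a diameter. The open $\rho$-balls around these points are disjoint. They lie in $S(B(\zeta,2\rho))$, since $T$ is $1$-Lipschitz. With $\psi$ the density of $\zeta$, Fubini's theorem gives
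\[
\frac{\EE\omega}{2\rho}\vol B(0,\rho)\le\EE\vol S(B(\zeta,2\rho))=\int_{B(0,2\rho)}\int\psi(T(y)-v)\,dy\,dv.
\]
By \eqref{model} and the Cauchy--Schwarz inequality,
\[
\|y-Gv\|^2\le D^2(1+\|T(y)-v\|)^2\le D^2(1+s^2)\big(1+\|T(y)-v\|^2/s^2\big).
\]
So the inner integral is at most $\exp(1/2)\,(D^2(1+s^2)/s^2)^{d/2}\le2(3D/\sigma)^d$, and the claim follows. \hfill$\Box$

Letting $\rho\to0$ shows that $S$ is single-valued almost everywhere. Note that $\ln\kappa\le CL$.

\begin{lem}\label{lem_cost}
The expected number of calls made by $\Solve$ in stage $j$ is at most
\[
Cd^3t_j(L+t_j)+Cd^2p_{j-1}\ell_{j-1}\ln(1/\eta_{j-1}),
\]
where the second term is absent for $j=1$.
\end{lem}
{\bf Proof:} Apart from the computation of $\bar z$, there are at most $Cdt$ runs of $\Solve$, and each starts from $\bar z$. In each run, the target and the value of $T$ at the starting point lie in $B(\xi,\rho)$, for a radius $\rho$ that is independent of $\xi$ and has $\EE\rho\le Cr\sqrt d$. By \eqref{ell}, Lemma \ref{lem_sens} and Jensen's inequality, such a run costs at most $Cd^2(L+t)$ in expectation.

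For $j>1$, the computation of $\bar z$ starts from a point $y$ with $\|T(y)-o_j\|\le r_{j-1}$, since $z_0$ was a candidate in Step 3. This bound improves to $r_j$ if stage $j-1$ succeeded. Put $X_\rho=\diam S(B(o_j,\rho))/\rho$, so that $\EE X_\rho\le\kappa$. By \eqref{ell}, the cost is at most
\[
Cd^2\big[t_j+\ln(2+X_{r_j})+\ln(2+X_{r_{j-1}})+\mathbf 1_{\{\text{stage }j-1\text{ fails}\}}\ln(r_{j-1}/r_j)\big].
\]
Take expectations. For $j=1$, the initial distance is at most $\|z_{\rm in}\|+D\|w_1\|+D$, and Jensen's inequality applies again. \hfill$\Box$

\subsection{The Jacobian is almost constant in most stages}

Let $S_s(u)=\EE S(u+sg)$. This map is smooth and $\sym\nabla S_s\succeq I$. Its derivatives are
\[
\nabla S_s(u)=s^{-1}\EE[(S(u+sg)-S(u))g^T],\qquad \nabla^2S_s(u)=s^{-2}\EE[(S(u+sg)-S(u))\otimes(gg^T-I)].
\]
Hence, for $\zeta$ as in Lemma \ref{lem_sens} and every smoothing radius $s>0$,
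\begin{equation}\label{smooth}
\EE\|S_s(\zeta)-S(\zeta)\|\le\kappa s\sqrt d,\qquad \EE\|\nabla S_s(\zeta)\|\le\kappa d,\qquad \EE\|\nabla^2S_s(\zeta)\|\le C\kappa d^{3/2}/s.
\end{equation}
For $0<s\le\sigma/2$, define
\[
\Psi(s)=\EE\ln\det\sym\nabla S_s\big(\sqrt{\sigma^2-s^2}\,g\big).
\]
If $s'<s$, then $S_s$ is a Gaussian average of $S_{s'}$. Concavity of $\ln\det$ therefore gives $\Psi(s')\le\Psi(s)$. Also $0\le\Psi(s)\le d\ln(\kappa d)\le CL^2$.

Call $j$ {\it large} if $t_j\ge C_\gamma L^4$, for a sufficiently large constant $C_\gamma$. For large $j$, the following hold:
\begin{itemize}
\item $Cd^4\le t$, $\ \ln(2j)\le t$, and $\PP(\|g\|>t)\le1/\Gamma$;
\item each of $\kappa,d,t,j$ is at most $\Gamma^{1/100}$;
\item each of $r_{j-1}$, $r_j/r_{j-1}$, $r_{j+1}/r_j$ and $r_{j+2}/r_{j+1}$ is at most $\Gamma^{-10}$.
\end{itemize}
We use these facts without further comment. For large $j$, put $\Delta_j=\Psi(r_{j-1})-\Psi(r_{j+2})\ge0$. Telescoping gives
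\begin{equation}\label{budget}
\sum_{j\ \rm large}\Delta_j\le CL^2.
\end{equation}

Fix a large $j$. Write $\tilde S=S_{r_{j+2}}$ and $E(u)=\sym\nabla\tilde S(u)$. The relative change of the Jacobian between two points is
\[
\delta(u,u')=\big\|E(u)^{-1/2}\big(\nabla\tilde S(u')-\nabla\tilde S(u)\big)E(u)^{-1/2}\big\|.
\]

\begin{lem}\label{lem_jac}
Let $j$ be large, $s\in[r,2r]$, and $\bar\delta(u)=\EE[\mathbf 1_{\{\|g\|\le2t\}}\delta(u,u+sg)]$. Then
\[
\EE\min\{1,\bar\delta(o_j)\}\le\varphi_j:=t^6\sqrt{\Delta_j}+\Gamma^{-1/2}.
\]
\end{lem}
The proof is given in the Appendix.

\begin{rem}
That a finite budget forces almost affine behaviour at most scales is the principle of quantitative differentiation \cite{dor,hn}. The potential $\ln\det$ is familiar from the analysis of quasi-Newton updates \cite{bn}. Here it is applied to the map itself across scales. It measures {\it relative} changes, so no condition number multiplies $\sqrt{\Delta_j}$. It sees only the symmetric part of the Jacobian. The skew part, which is present in games, is recovered from the identity behind Korn's inequality. That inequality fails in $L^1$ \cite{orn}, but we lose only the number of dyadic scales in a stage.
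\end{rem}

Put $\tau=\eta/t^{10}$. We call a pair $(\zeta,v)$ {\it good} if
\begin{gather}
\delta(o_j,\zeta+v)+\int_0^1\delta(o_j,\zeta+\theta v)\,d\theta\le\tau,\label{good1}\\
\diam S(B(\zeta+v,\mu))\le\Gamma\mu,\qquad \|S(\zeta+v)-\tilde S(\zeta+v)\|\le\Gamma r_{j+2}.\label{good2}
\end{gather}
For a good pair, $\Solve$ with target $\zeta+v$ and tolerance $\mu$ returns a point within $2\Gamma\mu$ of $\tilde S(\zeta+v)$.

\begin{lem}\label{lem_good}
Let $j$ be large and $s\in[r,2r]$. Let $v$ be a random vector with $\|v\|\le r/\Gamma$, and let $\zeta=o_j+sg$ with $g$ independent of $(o_j,v)$. Then $(\zeta,v)$ is good with probability at least $1-5\varphi_j/\tau$.
\end{lem}
{\bf Proof:} Condition on $(o_j,v)$. For $\|g\|\le t$ and $\theta\in[0,1]$, the point $g+\theta v/s$ has norm at most $2t$, and the Gaussian density at $g$ is at most twice the density at that point. Hence
$\EE[\mathbf 1_{\{\|g\|\le t\}}\delta(o_j,\zeta+\theta v)\mid o_j,v]\le2\bar\delta(o_j)$.
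By Markov's inequality and Lemma \ref{lem_jac}, condition \eqref{good1} fails with probability at most
\[
1/\Gamma+\EE\min\{1,4\bar\delta(o_j)/\tau\}\le1/\Gamma+4\varphi_j/\tau.
\]
By \eqref{tv}, the laws of $\zeta+v$ and $\zeta$ are within $1/\Gamma$ in total variation. Lemma \ref{lem_sens} and \eqref{smooth} then show that \eqref{good2} fails with probability at most $(1+\kappa+\kappa\sqrt d)/\Gamma$. The claim follows because $\varphi_j\ge\Gamma^{-1/2}$. \hfill$\Box$

\subsection{Most stages succeed}

\begin{lem}\label{lem_succ}
If $j$ is large, then $p_j\le20\,t^{20}j^\alpha\sqrt{\Delta_j}+t^{-3}$.
\end{lem}
{\bf Proof:} {\it (a) The next target may be treated as a fresh draw.} Let $\mathcal I=(z_{\rm in}+G\xi,o_1,\dots,o_{j-1})$. Given $\mathcal I$, the vector $\xi$ is Gaussian with precision matrix
\[
\sigma^{-2}I+G^TG+\sum_{i<j}r_i^{-2}I\preceq4r_{j-1}^{-2}I.
\]
Let $w'$ be an independent copy of $w_{j+1}-w_j$. Condition on $w_j,w_{j+1},w'$ and apply \eqref{tv}. This shows that the laws of both $(\mathcal I,o_j,o_{j+1}-o_j)$ and $(\mathcal I,o_j,w')$ are within $\sqrt d\,r_j/r_{j-1}$ of the law of $(\mathcal I,\xi,w')$. Success of the stage is determined by the first triple and the remaining independent draws. So, at a cost of $1/\Gamma$ in probability, we may assume that
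\[
o':=o_{j+1}=o_j+\sqrt{r_j^2+r_{j+1}^2}\;g,
\]
with $g$ drawn independently at the start of Step 3. The law of $o_j$ is unchanged.

Let $J=\nabla\tilde S(o_j)$ and $E=\sym J\succeq I$. Let $\mathcal E_0$ be the event that $\|E\|\le\Gamma$, that the pairs $(\xi+w,0)$ and $(\xi+w,hQ\mathbf e_i)$ are good in every round of Step 2, and that $(o',0)$ is good. These are fewer than $\ell$ pairs, and each $Q$ is determined before the corresponding base point is drawn. By \eqref{smooth} and Lemma \ref{lem_good},
\begin{equation}\label{e0}
\PP(\mathcal E_0^c)\le\kappa d/\Gamma+5\ell\varphi_j/\tau.
\end{equation}

{\it (b) Step 2 finds an accurate linear model on $\mathcal E_0$.} In any round, put
\[
\hat Q=E^{1/2}Q,\qquad \hat Y=E^{-1/2}Y,\qquad \hat J=E^{-1/2}JE^{-1/2},
\]
so that $\sym\hat J=I$. Integrating $\nabla\tilde S$ along the $i$th segment and using \eqref{good1}, we get
\[
\|(\hat Y-\hat J\hat Q)\mathbf e_i\|\le\tau\|\hat Q\mathbf e_i\|+4\Gamma\mu/h\le2\tau\|\hat Q\|.
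\]
The last step uses $\|\hat Q\|\ge1/\Gamma$ and $\tau\ge4/\Gamma$. Thus
\begin{equation}\label{yq}
\|\hat Y-\hat J\hat Q\|\le2\tau\sqrt d\,\|\hat Q\|\le0.01\|\hat Q\|.
\end{equation}
Let $W=Q^TEQ=\hat Q^T\hat Q$, and let $\chi$ be its condition number. Since $P=\sym(\hat Q^T\hat Y)$, we have $\|P-W\|\le0.01\|W\|$. It follows that $\||P|-P\|\le0.02\|W\|$, and that $|P|/\|P\|$ is within $0.04$ of $W/\|W\|$. Therefore
\[
0.96\,(I+W/\|W\|)\preceq I+|P|/\|P\|\preceq1.04\,(I+W/\|W\|).
\]
The quotient $x^TWx/x^T(I+W/\|W\|)x$ lies between $\|W\|/(\chi+1)$ and $\|W\|/2$. So the update of $Q$ replaces $\chi$ by at most $0.55(\chi+1)$. Initially $\chi\le2^t$. In the last round, $\chi\le11/9+0.605^t\le2$.

From now on, $Q$ and $Y$ are those of the last round. All singular values of $\hat J$ are at least $1$. By \eqref{yq}, those of $\hat Y$ are at least $\|\hat Q\|/2$. Consequently,
\begin{equation}\label{lin}
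\|Y^{-1}\|\le2\Gamma,\qquad \|Y^{-1}\nabla\tilde S(u)Q-I\|\le2\delta(o_j,u)+4\tau\sqrt d\quad\forall u.
\end{equation}

{\it (c) Most dithered queries obey the model.} Put $\rho_k=h\eta^k$ and $\tau'=6\tau\sqrt d$. Define
\[
\mathcal V_k=\{x\in B(0,t):(o',\rho_kQx)\text{ is good}\}.
\]
Since $Q$ is determined before $o'$ is drawn, Lemma \ref{lem_good} and Fubini's theorem give
\begin{equation}\label{vk}
\EE[1-\nu(\mathcal V_k)]\le1/\Gamma+5\varphi_j/\tau.
\end{equation}
The algorithm chooses an argument of $T$, that is, a value of $S$. We therefore need the image of $\mathcal V_k$ to be large too. On $\mathcal E_0$, let
\[
\Theta_k(x)=\rho_k^{-1}Y^{-1}\big(\tilde S(o'+\rho_kQx)-\tilde S(o')\big).
\]
This map is smooth, and it is injective because $\tilde S$ is strongly monotone. By \eqref{good1} and \eqref{lin}, every $x\in\mathcal V_k$ satisfies $\|\nabla\Theta_k(x)-I\|\le\tau'$ and $\|\Theta_k(x)-x\|\le\tau't$. A change of variables yields
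\begin{equation}\label{image}
\nu(\Theta_k(\mathcal V_k))\ge(1-\tau')^d\exp(-2\tau't^2)\,\nu(\mathcal V_k)\ge\nu(\mathcal V_k)-3\tau't^2.
\end{equation}

{\it (d) The chord steps.} Let $y_k=z_k+G\xi$ and $u_k=T(y_k)$. The error of the model at this point is
\[
\omega_k=Y^{-1}(y_k-\tilde S(o'))-Q^{-1}(u_k-o').
\]
The update \eqref{chord} says exactly that
\begin{equation}\label{chord2}
Y^{-1}(y_k-\tilde S(o'))=\omega_{k-1}+\rho_kg_k.
\end{equation}
Let $\mathcal E_k=\mathcal E_{k-1}\cap\{g_k+\omega_{k-1}/\rho_k\in\Theta_k(\mathcal V_k)\}$. We claim that
\begin{equation}\label{ind}
\|\omega_k\|\le2\tau't\rho_k\quad\text{on }\mathcal E_k.
\end{equation}
For $k=0$, goodness of $(o',0)$ and \eqref{lin} give $\|\omega_0\|\le4\Gamma^2\mu+\Gamma\mu\le5h/\Gamma$, which is enough. For $k\ge1$, \eqref{chord2} shows that on $\mathcal E_k$ we have $y_k=\tilde S(u)$ for some $u=o'+\rho_kQx$ with $x\in\mathcal V_k$. Since $T(S(u))=u$ and $T$ is $1$-Lipschitz, \eqref{good2} gives $\|u_k-u\|\le\Gamma r_{j+2}$. Hence
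\[
\|\omega_k\|\le\rho_k\|\Theta_k(x)-x\|+\Gamma^2r_{j+2}\le2\tau't\rho_k,
\]
where we used $\rho_k\ge\rho_\ell=r_{j+1}/\Gamma^2$. This proves \eqref{ind}. On $\mathcal E_\ell$ we also obtain $\|u_\ell-o'\|\le t\rho_\ell+\Gamma r_{j+2}\le r_{j+1}$, so the stage succeeds.

The vector $g_k$ is independent of $\mathcal E_{k-1}$, $\omega_{k-1}$, $\Theta_k$ and $\mathcal V_k$. Combining \eqref{tv}, \eqref{vk}, \eqref{image} and \eqref{ind}, we get
\[
\PP(\mathcal E_{k-1}\setminus\mathcal E_k)\le\tau't/\eta+3\tau't^2+1/\Gamma+5\varphi_j/\tau.
\]
Sum over $k$, and add \eqref{e0} and the error from (a). This gives
\[
p_j\le\frac{10\ell\varphi_j}{\tau}+\frac{4\ell\tau't^2}{\eta}+\frac{\ell+\kappa d+1}{\Gamma}
\le20\,t^{20}j^\alpha\sqrt{\Delta_j}+24\sqrt d\,t^{-4}+\Gamma^{-1/4}.
\]
The last two terms add up to at most $t^{-3}$. \hfill$\Box$

\vskip2mm
{\bf Proof of Theorem \ref{thm_up}:} In the first $M$ stages, the chord steps make $K_M=\sum_{j\le M}\ell_j\sim M^{1+4a}/(1+4a)$ calls. Let $O_M$ be the number of other calls in these stages.

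At most $C_\gamma L^{4/a}$ indices are not large. Their terms in Lemma \ref{lem_cost}, with $p_j\le1$, add up to at most $C_\gamma L^{C/\gamma}$. For large $j$, Lemma \ref{lem_succ} gives
\[
Cd^3t_j(L+t_j)+Cd^2p_j\ell_j\ln(1/\eta_j)\le Ct_j^3+20\,t_j^{26}j^\alpha\sqrt{\Delta_j}.
\]
By \eqref{budget} and the Cauchy--Schwarz inequality, the sum of $\sqrt{\Delta_j}$ over large $j\le M$ is at most $CL\sqrt M$. If this sum is not empty, then $L\le t_M\le2M^a$. Since $27a+\alpha+\frac12=1+3a$, we conclude that
\begin{equation}\label{over}
\EE O_M\le CM^{1+3a}+C_\gamma L^{C/\gamma}.
\end{equation}

The report of stage $M+1$ has residual at most $r_{M+1}$, and it is made within $K_M+O_{M+1}$ calls. By \eqref{par},
\begin{equation}\label{rate}
\ln\frac1{r_{M+1}}=\sum_{j\le M}\ell_j\ln(2j^\alpha)=\Big(\frac{\alpha}{1+4a}+o(1)\Big)K_M\ln K_M,\qquad \frac{1+4a}{\alpha}\le2+0.7\gamma.
\end{equation}
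Take the least $M\ge1$ with $r_{M+1}\le\epsilon$. Since $K_M/K_{M-1}\to1$, we have $K_M\le(2+0.7\gamma+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ as $\epsilon\to0$. Also $M^{1+3a}=o(K_M)$. These $o(\cdot)$ terms depend only on $\gamma$, so the values of $\epsilon$ that are not small are covered by enlarging $C_\gamma$. With \eqref{over}, this proves (i).

For (ii), take $\sigma=1$. Apply Markov's inequality to \eqref{over} along $M=2^i$, and then the Borel--Cantelli lemma. As $O_M$ is nondecreasing, $O_M=o(K_M)$ almost surely. In the same way, Lemma \ref{lem_sens} gives $\diam S(B(\xi,r_j))\le j^2r_j$ for all but finitely many $j$. So $z^*$ is unique, and the report of stage $j$ is eventually within $j^2r_j$ of it. If this is the last report within $k$ calls, then $k\le K_j+O_{j+1}=(1+o(1))K_{j-1}$, and \eqref{rate} gives the stated bound. Finally, the Gaussian and Lebesgue measures have the same null sets, so Fubini's theorem completes the proof. \hfill$\Box$

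\subsection{Optimality of the rate}

Let $\mathcal F$ be the class of one-player games with $\Omega=[0,2]$, no coupling constraint, $\Phi=1$, and a cost whose derivative is $1$-Lipschitz and $\frac13$-strongly monotone on $\Omega$.

\begin{thm}\label{thm_low}
For every $\gamma\in(0,1]$ there is $\sigma\in(0,1]$ such that the following holds for all sufficiently small $\epsilon$. Consider any randomized algorithm that knows $\xi$, $\sigma$ and $\epsilon$, accesses the cost only through calls of Algorithm \ref{alg1}, and almost surely returns an $\epsilon$-equilibrium for each game in $\mathcal F$ under Assumption \ref{as2}. Then, for some game in $\mathcal F$, its expected number of calls is at least
\[
(2-\gamma)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.
\]
\end{thm}
The proof is in the Appendix. Adding decoupled players with known costs extends the bound to every dimension.

\section{Applications}\label{sec_app}

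\subsection{Single-layer GNE seeking with local constraints}

A strongly monotone Lipschitz pseudo-gradient is cocoercive. For such games, Theorem \ref{thm_up} applies with single-layer calls, and so it counts gradient evaluations and local proximal steps. The sets $\Omega_i$ may be arbitrary compact convex sets, the local terms $l_i$ may be nonsmooth, and $A$ may have any rank. Linear convergence with local constraints and inequality coupling is posed as an open direction in \cite{bbg}. For almost all linear costs and resource vectors whose multiplier lies in $\Lambda$, Algorithm \ref{alg2} converges superlinearly in this setting.

\subsection{Convex minimization}

Take $N=1$ and $m=0$, and let $f$ be convex on $\R^d$ with a Lipschitz gradient. Then $\nabla f$ is cocoercive by the Baillon--Haddad theorem \cite{bc}. Hence $f(x)-\xi^Tx$ can be minimized over a compact convex set, to residual $\epsilon$, with the number of gradient evaluations and projections given in Theorem \ref{thm_up}(i). The constant $2$ is also optimal for methods that access $f$ only through its gradient, as noted at the end of the Appendix. For comparison, the classical worst-case complexity of Lipschitz convex minimization at high accuracy has order $d\ln(1/\epsilon)$ \cite{ny}.

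\section{Conclusions}\label{sec_con}

We determined the leading term of the smoothed number of fixed step-size subgames needed to compute a GNE of a monotone game. It has order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, and the best constant valid for all games and noise levels is $2$. Monotonicity alone supplies, for almost all data, the regularity that superlinear methods usually assume.

The result is a complexity bound, and we do not claim that Algorithm \ref{alg2} is practical. The additive polynomial has a high degree, which we have not optimized. Each player stores $d\times d$ matrices, each call floods the graph, and the subgames and the arithmetic are assumed exact. It remains open whether the same rate can be reached with one exchange between neighbours per call, or with single-layer calls for pseudo-gradients that are Lipschitz and monotone but not cocoercive.

\section*{Appendix}

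{\bf Proof of Lemma \ref{lem_jac}:} Put $s_+=r_{j-1}$ and $s_-=r_{j+2}$. Only the law of $o_j$ matters, so we may write
\[
o_j=\bar u+\sqrt{s_+^2+r^2}\;\bar g,
\]
where $\bar u\sim\mathcal N(0,(\sigma^2-s_+^2)I)$ and $\bar g\sim\mathcal N(0,I)$ are independent. Given $\bar u$, define
\[
\bar E=\sym\nabla S_{s_+}(\bar u)\succeq I,\qquad \pi=\mathcal N\big(\bar u,(s_+^2-s_-^2)I\big),\qquad X(u)=\bar E^{-1/2}E(u)\bar E^{-1/2},
\]
and put $\delta_1=\int\|X-I\|\,d\pi$ and $\delta_2=\int\|\nabla^2\tilde S\|\,d\pi$. Unconditionally, a sample from $\pi$ has law $\mathcal N(0,(\sigma^2-s_-^2)I)$. So \eqref{smooth} gives $\EE\delta_2\le C\kappa d^{3/2}/s_-$.

{\it The symmetric part.} We have $\int X\,d\pi=I$ and $\EE\int\ln\det X\,d\pi=-\Delta_j$. Let $x_1,\dots,x_d>0$ be the eigenvalues of $X$. Since $x-1-\ln x\ge(\sqrt x-1)^2$ and $(\sqrt x+1)^2\le2x+2$,
\[
\EE\int\sum_i(\sqrt{x_i}-1)^2d\pi\le\Delta_j,\qquad \EE\int\sum_i(\sqrt{x_i}+1)^2d\pi\le4d.
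\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{pinsker}
\EE\delta_1\le2\sqrt{d\Delta_j}.
\end{equation}

{\it Small translations.} Let $\mathcal A=\{\|\bar E\|\le\Gamma,\ \|\bar g\|\le t\}$. By \eqref{smooth}, $\PP(\mathcal A^c)\le(\kappa d+1)/\Gamma$. Fix $\bar u$ with $\|\bar E\|\le\Gamma$. For a random scalar, matrix or tensor $Z$, write $[Z]=\EE[\mathbf 1_{\mathcal A}\|Z\|\mid\bar u]$. Let $v$ be a fixed vector with $\|v\|\le\Gamma^3r$. On $\mathcal A$, the logarithm of the ratio between the conditional density of $o_j$ and the density of $\pi$ at $o_j+v$ is at most
\[
\frac{\big(\sqrt{s_+^2+r^2}\,\|\bar g\|+\Gamma^3r\big)^2}{2(s_+^2-s_-^2)}-\frac{\|\bar g\|^2}2\le Ct^2\Gamma^{-7}\le\ln2.
\]
Therefore, for every function $\psi\ge0$,
\begin{equation}\label{shift}
[\psi(o_j+v)]\le2\int\psi\,d\pi.
\end{equation}

{\it The whole Jacobian.} Change variables by
\[
V(x)=\bar E^{-1/2}\tilde S(\bar E^{-1/2}x),\qquad \bar x=\bar E^{1/2}o_j,\qquad \mathsf M=\nabla V,\qquad \mathsf U=\sym\mathsf M-I.
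\]
As $\|\bar E^{-1/2}\|\le1$, \eqref{shift} gives $[\mathsf U(\bar x+v)]\le2\delta_1$ and $[\nabla^2V(\bar x+v)]\le2\delta_2$ for $\|v\|\le\Gamma^3r$. Every translation used below has norm at most $C\sqrt d\,\Gamma^2r\le\Gamma^3r$.

Let $\mathsf K_\theta(x)=\theta^{-d}\prod_i(1-|x_i|/\theta)_+$ and $\mathsf M_\theta=\mathsf M*\mathsf K_\theta$. Each partial derivative of $\mathsf K_\theta$ has $L^1$ norm $2/\theta$. Equality of mixed partial derivatives gives
\[
\partial_l\mathsf M_{ik}=\partial_l\mathsf U_{ik}+\partial_k\mathsf U_{il}-\partial_i\mathsf U_{kl}.
\]
Convolve this identity with $\mathsf K_\theta$ and move the derivatives onto the kernel. We get $[\partial_l(\mathsf M_\theta)_{ik}(\bar x+v)]\le12\delta_1/\theta$. Integrating along a segment yields
\begin{equation}\label{korn}
[\mathsf M_\theta(\bar x+v)-\mathsf M_\theta(\bar x+v')]\le12d^3\delta_1\|v-v'\|_\infty/\theta.
\end{equation}
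Compare both $\mathsf M_\theta$ and $\mathsf M_{2\theta}$ with $\mathsf M_\theta*\mathsf K_{2\theta}=\mathsf M_{2\theta}*\mathsf K_\theta$. By \eqref{korn},
\[
[(\mathsf M_\theta-\mathsf M_{2\theta})(\bar x+v)]\le30d^3\delta_1.
\]
At $\theta_0=s_-/\Gamma$ we have directly $[(\mathsf M-\mathsf M_{\theta_0})(\bar x+v)]\le2\sqrt d\,\theta_0\delta_2$.

Double $\theta$ from $\theta_0$ until it lies in $[\Gamma^2r,2\Gamma^2r)$. By \eqref{par}, this takes at most $C\ell\ln(2j)\le Ct^5$ doublings. Sum the above bounds at $\bar x$ and at $\bar x+v$, and use \eqref{korn} at the last scale. For $\|v\|\le\Gamma^2r$ we obtain
\begin{equation}\label{twopoint}
[\mathsf M(\bar x+v)-\mathsf M(\bar x)]\le Cd^3t^5\delta_1+4\sqrt d\,\theta_0\delta_2.
\end{equation}

{\it Conclusion.} By \eqref{shift}, the event $\mathcal A\cap\{\|X(o_j)-I\|>1/2\}$ has probability at most $4\EE\delta_1$. On the rest of $\mathcal A$ we have $E(o_j)\succeq\bar E/2$, and so
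\[
\delta(o_j,o_j+sg)\le2\|\mathsf M(\bar x+s\bar E^{1/2}g)-\mathsf M(\bar x)\|.
\]
If $\|g\|\le2t$, then $\|s\bar E^{1/2}g\|\le\Gamma^2r$. Average \eqref{twopoint} over $g$ and $\bar u$, and use \eqref{pinsker}. This gives
\[
\EE\min\{1,\bar\delta(o_j)\}\le Cd^{7/2}t^5\sqrt{\Delta_j}+C\kappa d^2/\Gamma\le\varphi_j.
\]
\hfill$\Box$

\vskip3mm
{\bf Proof of Theorem \ref{thm_low}:} The class $\mathcal F$ is invariant under adding linear terms to the cost. So we may let $\xi$ have mean $1/2$. Choose $\sigma$ such that $\PP(0<\xi<1)\ge1-\gamma/4$. Put
\[
q=\lfloor\log_2(1/\epsilon)\rfloor-1,\qquad \beta=(q\ln q)^{-1/2},
\]
and take $\epsilon$ small enough that $\beta\le1/2$. We construct a random game in $\mathcal F$, independent of $\xi$, and bound the average number of calls.

{\it The game.} Let $S^0(u)$ equal $u$ for $u<0$, $3u$ on $[0,1]$, and $u+2$ for $u>1$. Give each dyadic interval $I\subset[0,1]$ an independent variable $U_I$ that is uniform on $[-1,1]$. For $0\le i<q$, set
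\[
S^{i+1}(u)=S^i(u)+\beta\sum_IU_I\,{\rm dist}(u,\R\setminus I).
\]
The sum runs over the dyadic intervals of length $2^{-i}$ on which the slope of $S^i$ lies in $[5/2,7/2]$. On $[0,1]$, all slopes of all $S^i$ lie in $[2,4]$. Let $S=S^q$.

The map $S-{\rm Id}$ sends $[0,1]$ onto $[0,2]$ with slopes in $[1,3]$, and it is constant on either side of $[0,1]$. Let $f'$ be the inverse of its restriction to $[0,1]$. This defines a game in $\mathcal F$ with $\mathfrak M^{-1}=S-{\rm Id}$. Since $\xi$ is known, a call is equivalent to a query of $S^{-1}$ at a point $y$. An $\epsilon$-equilibrium $x$ gives a point $y=x+\xi$ with
\begin{equation}\label{final}
|y-S(\xi)|\le4\epsilon\le2\cdot2^{-q}.
\end{equation}
We count this point as one last query.

{\it What a query reveals.} Fix a non-dyadic $\xi\in(0,1)$, the randomness of the algorithm, and all $U_I$ with $\xi\notin I$. Let $I_i$ be the dyadic interval of length $2^{-i}$ that contains $\xi$. Put
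\[
U_i=U_{I_i},\qquad \theta_i=2^i\,{\rm dist}(\xi,\R\setminus I_i),\qquad Y_i=3\xi+\beta\sum_{l<i}U_l\theta_l2^{-l}.
\]
Let $\mathcal A_i$ be the event that the slope of $S^l$ on $I_l$ lies in $[5/2,7/2]$ for all $l\le i$. It is determined by $U_0,\dots,U_{i-1}$. Until these slopes leave $[5/2,7/2]$, they are partial sums $3+\beta\sum\pm U_l$ with signs fixed by $\xi$. Kolmogorov's inequality therefore gives $\PP(\mathcal A_q^c)\le4\beta^2q/3=o(1)$. On $\mathcal A_i$ we have $Y_i=S^i(\xi)$.

We track a {\it depth}, initially $0$. A query $y$ made at depth $i<q$ moves the depth to the least $i'\in(i,q]$ with $|y-Y_{i'}|>4\cdot2^{-i'}$, or to $i'=q$ if there is none. We stop counting queries when $i'=q$, when $\mathcal A_{i'}$ fails, or after the last query.

Suppose that $i'<q$ and $\mathcal A_{i'}$ holds. The interval $S(I_{i'})=S^{i'}(I_{i'})$ contains $Y_{i'}$ and has length at most $4\cdot2^{-i'}$, so it does not contain $y$. The variables $U_l$ with $l\ge i'$ affect $S$ only inside $I_{i'}$. Hence the answer $S^{-1}(y)$ is determined by $U_0,\dots,U_{i'-1}$. By induction, the depths are stopping times, and a counted query made at depth $i$ is a function of $U_0,\dots,U_{i-1}$.

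Such a query increases the depth by more than $l\ge1$ only if $i+l<q$ and $|y-Y_{i+l}|\le4\cdot2^{-i-l}$. Given all variables except $U_i$, the value $Y_{i+l}$ is uniform on an interval of length $2\beta\theta_i2^{-i}$. So this event has conditional probability at most $4\cdot2^{-l}/(\beta\theta_i)$. Summing over $l$, the conditional expected increase of the depth is at most
\[
\log_2\frac1{\beta\theta_i}+5\le\log_2\frac{\ln q}{\beta}+5+Z_i,\qquad Z_i:=\Big(\log_2\frac1{\theta_i\ln q}\Big)_+.
\]

{\it Counting the queries.} On $\mathcal A_q$ we have $|Y_i-S(\xi)|\le2^{-i}$ for all $i\le q$. By \eqref{final}, the last query would take the depth to $q$, so on $\mathcal A_q$ the final depth is $q$. At most one counted query is made at each depth. If $K$ is the number of calls, it follows that
\[
q\,\PP(\mathcal A_q)\le(\EE K+1)\Big(\log_2\frac{\ln q}\beta+5\Big)+\sum_{i<q}Z_i.
\]
Now average over everything that was fixed. Under Lebesgue measure on $[0,1]$, each $\theta_i$ is uniform on $[0,1/2]$. The density of $\xi$ is bounded, so $\sum_iZ_i$ contributes $O(q/\ln q)=o(q)$. Also $\log_2(\ln q/\beta)=(\frac12+o(1))\log_2q$. Therefore
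\[
\EE K\ge\Big(2-\frac\gamma2-o(1)\Big)\frac q{\log_2q}=\Big(2-\frac\gamma2-o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.
\]
Some realization of the game attains this average. \hfill$\Box$

\vskip2mm
For gradient queries, take $f'=S^{-1}$ and $\Omega=[0,3]$ instead. A gradient evaluation is then a query of $S^{-1}$, and for $\xi\in(0,1)$ an $\epsilon$-equilibrium $y$ satisfies \eqref{final}. The same proof applies.

\begin{thebibliography}{99}
\bibitem{fk} F. Facchinei and C. Kanzow, ``Generalized Nash equilibrium problems,'' {\it Ann. Oper. Res.}, vol. 175, 2010.
\bibitem{yp} P. Yi and L. Pavel, ``Distributed generalized Nash equilibria computation of monotone games via preconditioned proximal point algorithms,'' arXiv:1705.01624, 2017.
\bibitem{gy} G. Gu and J. Yang, ``Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems,'' {\it SIAM J. Optim.}, vol. 30, 2020.
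\bibitem{bbg} M. Bianchi, E. Benenati and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.
\bibitem{ml} M. Meng and X. Li, ``Linear last-iterate convergence for continuous games with coupled inequality constraints,'' arXiv:2207.13924, 2022.
\bibitem{hks} Z. Huang, L. Khachiyan and K. Sikorski, ``Approximating fixed points of weakly contracting mappings,'' {\it J. Complexity}, vol. 15, 1999.
\bibitem{sik} K. Sikorski, {\it Optimal Solution of Nonlinear Equations}. Oxford University Press, 2001.
\bibitem{ny} A. Nemirovski and D. Yudin, {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rock} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' {\it SIAM J. Control Optim.}, vol. 14, 1976.
\bibitem{mignot} F. Mignot, ``Contr\^ole dans les in\'equations variationelles elliptiques,'' {\it J. Funct. Anal.}, vol. 22, 1976.
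\bibitem{st} D. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' {\it J. ACM}, vol. 51, 2004.
\bibitem{as} I. Anagnostides and T. Sandholm, ``Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis,'' arXiv:2410.21636, 2024.
\bibitem{xiong} Z. Xiong, ``High-probability polynomial-time complexity of restarted PDHG for linear programming,'' arXiv:2501.00728, 2025.
\bibitem{bq} J. V. Burke and M. Qian, ``A variable metric proximal point algorithm for monotone operators,'' {\it SIAM J. Control Optim.}, vol. 37, 1999.
\bibitem{tp} A. Themelis and P. Patrinos, ``SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators,'' {\it IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{rn} A. Rodomanov and Y. Nesterov, ``Rates of superlinear convergence for classical quasi-Newton methods,'' {\it Math. Program.}, vol. 194, 2022.
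\bibitem{jm} R. Jiang and A. Mokhtari, ``Online learning guided quasi-Newton methods with global non-asymptotic convergence,'' arXiv preprint, 2024.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{kelley} C. T. Kelley, {\it Iterative Methods for Linear and Nonlinear Equations}. SIAM, 1995.
\bibitem{klsu} G. Kamath, J. Li, V. Singhal and J. Ullman, ``Privately learning high-dimensional distributions,'' in {\it Proc. COLT}, 2019.
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' {\it Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{ads} F. Areces, J. C. Duchi and M. Sommers, ``Random tilts to find stationary points in stochastic convex optimization,'' arXiv:2609.17798, 2026.
\bibitem{dor} J. R. Dorronsoro, ``A characterization of potential spaces,'' {\it Proc. Amer. Math. Soc.}, vol. 95, 1985.
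\bibitem{hn} T. Hyt\"onen and A. Naor, ``Heat flow and quantitative differentiation,'' {\it J. Eur. Math. Soc.}, vol. 21, 2019.
\bibitem{bn} R. H. Byrd and J. Nocedal, ``A tool for the analysis of quasi-Newton methods with application to unconstrained minimization,'' {\it SIAM J. Numer. Anal.}, vol. 26, 1989.
\bibitem{orn} D. Ornstein, ``A non-inequality for differential operators in the $L_1$ norm,'' {\it Arch. Rational Mech. Anal.}, vol. 11, 1962.
\end{thebibliography}

\end{document}
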